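# On Weighted Linear Least-Squares Problems with Matrix Functions as Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution operator of a weighted linear least-squares problem stays bounded when the weight is a positive definite matrix $M$ that varies over the nonnegative combinations of finitely many fixed positive semidefinite matrices. The same is known for the weight $M^{-1}$. For each choice of the fixed matrices, we determine all positive functions $f$ such that the weights $f(M)$ give boundedness for every coefficient matrix of full rank. Three cases occur. Unless the null space of each fixed matrix is invariant under all the others, the condition is that $f(s)/f(t)$ be at most a constant multiple of $\max\{s/t,t/s\}$. In that case $M^p$ qualifies exactly when $|p|\le1$. A strictly weaker condition characterizes the functions that work for $H+D$ for every fixed positive semidefinite $H$, where $D$ varies over the positive definite diagonal matrices. Neither condition involves continuity or monotonicity. In contrast, a mean of two varying combinations of order $n\ge2$ works for every choice of the fixed matrices exactly when its representing function is increasing up to a constant factor and has bounded scaled divided differences through order $n-1$.

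**Key words.** weighted least-squares problem, oblique projection, matrix function, matrix mean, interior method

**AMS subject classifications.** 65F20, 65F35, 15A16, 47A64

## 1. Introduction

Let $A$ be an $m\times n$ matrix of full row rank and let $W$ be symmetric positive definite. The vector that minimizes $\|W^{1/2}(A^T\pi-g)\|_2$ is $\pi=(AWA^T)^{-1}AWg$, and the fitted vector $A^T\pi$ is the image of $g$ under the projection

$$P(A,W)=A^T(AWA^T)^{-1}AW. \tag{1.1}$$

For fixed $A$, bounding the solution operator is equivalent to bounding (1.1). We call a set $\mathcal W$ of positive definite matrices *admissible* if

$$\sup_{W\in\mathcal W}\|P(A,W)\|<\infty\quad\text{for every $A$ of full row rank.}$$

The positive definite diagonal matrices form an admissible set. This is due to Dikin [8]; see also Stewart [17], Todd [18], and O'Leary [14]. Stability and complex diagonal weights are treated by Wei [20], Bobrovnikova and Vavasis [5], and Antezana et al. [1]. Forsgren [10] obtained admissibility for diagonally dominant weights.

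The work closest to ours is that of Forsgren and Sporre [11]. Given positive semidefinite matrices $M_1,\dots,M_\ell$ with a positive definite sum, let

$$\mathcal K=\Big\{M(\alpha)=\sum_{i=1}^{\ell}\alpha_iM_i:\ \alpha\ge0\Big\},\qquad \mathcal K_+=\{M\in\mathcal K: M\succ0\}. \tag{1.2}$$

They prove that $\{M^p:M\in\mathcal K_+\}$ is admissible for $p=1$ and for $p=-1$. This covers the matrices $H+D$ of interior methods for convex quadratic programming, where $H\succeq0$ is fixed and $D\succ0$ is diagonal.

One may ask what is special about these two exponents. Some restriction is needed, since

$$A=(0\ \ 1),\quad M=\begin{pmatrix}1&1\\1&1\end{pmatrix}+\begin{pmatrix}d&0\\0&1\end{pmatrix}
\quad\text{give}\quad (AM^2A^T)^{-1}AM^2=\Big(\frac{d+3}{5}\ \ \ 1\Big).$$

Our question is the following: *for which functions $f:(0,\infty)\to(0,\infty)$ is $f(\mathcal K_+)=\{f(M):M\in\mathcal K_+\}$ admissible?* We are not aware of an earlier treatment of it.

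We answer the question for every cone (1.2). If the $M_i$ commute, every $f$ works. If they do not commute but leave each other's null spaces invariant, the exact condition is that, for some constant $c$,

$$f(s)\le c\,f(t)\quad\text{whenever } 1/2\le s/t\le2. \tag{1.3}$$

For all other cones, the exact condition is

$$f(s)\le c\,f(t)\max\{s/t,\ t/s\}\quad\text{for all } s,t>0. \tag{1.4}$$

For these cones, the two exponents in [11] are therefore the endpoints of the possible range.

Section 2 collects the known results that we use. Sections 3 and 4 develop sufficient and necessary conditions, which section 5 combines into the classification. Section 5 also gives the exact order of growth for $1<|p|\le2$. Section 6 treats $f(H+D)$, where the fixed scale of $H$ allows more functions. Section 7 treats means of two varying matrices, where the answer depends on the dimension.

### 1.1. Motivation

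Functions of a nonnegative combination arise when its spectrum is modified. For example, moving the eigenvalues of $H+D$ into an interval $[\rho_1,\rho_2]$ before inversion corresponds to $f(t)=1/\min\{\rho_2,\max\{\rho_1,t\}\}$.

A second example is the full-matrix adaptive gradient method of Duchi, Hazan, and Singer [9]. It projects in the metric $\rho I+M^{1/2}$, where $M$ is the sum of the outer products of past gradients. For a linear model on a finite data set, each sample gradient is a multiple of a data vector, so $M$ has the form (1.2) once it is nonsingular.

Both functions satisfy (1.4) with $c=1$. Our bounds depend on $f$ only through $c$, so they are also uniform in $\rho$, $\rho_1$, and $\rho_2$.

### 1.2. Notation

Matrices are real, definite and semidefinite matrices are symmetric, and norms are Euclidean. The condition number of $M\succ0$ is $\kappa(M)$, and $\mathcal D_+$ is the set of positive definite diagonal matrices. The coordinate vectors are $e_i$, and $e$ is their sum. For a set $J$ of $m$ indices, $A_J$ consists of the corresponding columns of $A$.

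A *finitely generated cone* is a set $\mathcal K$ as in (1.2). The function $f$ is always positive on $(0,\infty)$, with no regularity assumed, and $f(M)$ is defined by diagonalization. Divided differences are written $f[t_1,\dots,t_k]$. The letter $C$ denotes a positive constant, independent of the varying weights, whose value may change between occurrences.

## 2. Background

We use two results from [11].

**Theorem 2.1** (Forsgren and Sporre [11, Proposition 3.4 and Corollary 4.2]).

(a) *If $\mathcal K$ is a finitely generated cone, then $\mathcal K_+$ is admissible.*

(b) *If $0<m<n$, the rows of $Z$ form a basis for the null space of $A$, and $W\succ0$, then $\|P(A,W)\|=\|P(Z,W^{-1})\|$.*

By (b), a set is admissible if and only if the set of its inverses is. Thus $f$ may always be exchanged for $1/f$.

Splitting each $M_i$ into terms of rank one, as in [11, Lemma 3.3], gives fixed nonzero vectors $u_1,\dots,u_r$ such that each $M\in\mathcal K$ can be written

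$$M=\sum_{k=1}^r d_ku_ku_k^T,\qquad d\ge0. \tag{2.1}$$

The following consequence of the Cauchy–Binet formula is needed in section 7.

**Lemma 2.2.** *The inverses of the matrices in $\mathcal K_+$ lie in a finitely generated cone.*

*Proof.* Let $U=(u_1\ \cdots\ u_r)$. For $|J|=n-1$, define $z_J$ by $z_J^Tx=\det(U_J\ \ x)$. Then

$$\det(M)\,x^TM^{-1}x=\det(M+xx^T)-\det M=\sum_{|J|=n-1}\Big(\prod_{k\in J}d_k\Big)(z_J^Tx)^2 .$$

Hence $M^{-1}$ is a nonnegative combination of the matrices $z_Jz_J^T$. ∎

We write $\widehat X$ for the $m$th compound of $X$, the matrix of its $m\times m$ minors; see Horn and Johnson [12]. Compounds are multiplicative, and $\|\widehat X\|$ is the product of the $m$ largest singular values of $X$. For a matrix of rank $m$, this is the volume studied by Ben-Israel [4].

An idempotent matrix $X$ of rank $m$ is the identity on a subspace of dimension $m$. Its nonzero singular values are therefore at least one, and $\|X\|\le\|\widehat X\|$. Since (1.1) depends on $A$ only through its row space, we may take $AA^T=I$. The vector $y$ with components $y_J=\det A_J$ then has unit length, and $P=P(A,W)$ satisfies

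$$\widehat P=\frac{yy^T\widehat W}{y^T\widehat Wy},\qquad \|P\|\le\frac{\|\widehat Wy\|}{y^T\widehat Wy}. \tag{2.2}$$

## 3. Sufficient conditions

For $W\succ0$ and an orthogonal matrix $V=(v_1\ \cdots\ v_n)$, let

$$\delta_V(W)=\frac{\|Wv_1\|\cdots\|Wv_n\|}{\det W}.$$

This is the ratio of the two sides of Hadamard's inequality for $WV$. It equals one when $V$ diagonalizes $W$. The next proposition shows that it controls the projection.

**Proposition 3.1.** *Let $AA^T=I$, and let $\mu$ be the least absolute value of a nonzero $m\times m$ minor of $AV$. Then, for every $W\succ0$,*

$$\|P(A,W)\|\le 3^m\,\delta_V(W)/\mu .$$

*Proof.* After an orthogonal change of coordinates, $V=I$. Let $w_i=\|We_i\|$, $\Delta=\operatorname{diag}(w)$, and $w_J=\prod_{i\in J}w_i$. By Hadamard's inequality, column $J$ of $\widehat W$ has norm at most $w_J$. Hence

$$\|\widehat Wy\|\le\sum_J|y_J|w_J\le\frac1\mu\sum_Jy_J^2w_J .$$

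The matrix $B=\Delta^{-1/2}W\Delta^{-1/2}$ has trace at most $n$ and determinant $1/\delta_V(W)$. The product of its $n-m$ largest eigenvalues is at most $(n/(n-m))^{n-m}\le3^m$, the empty product being one. The least eigenvalue of $\widehat B$ is the product of the other $m$ eigenvalues, so it is at least $3^{-m}/\delta_V(W)$. Therefore

$$y^T\widehat Wy\ge\frac{3^{-m}}{\delta_V(W)}\sum_Jy_J^2w_J ,$$

and (2.2) completes the proof. ∎

Next we compare the eigenvectors of $M\in\mathcal K_+$ with finitely many fixed bases. Selecting a basis in order of weight is a device used by Vavasis [19]. The resulting graded structure is related to the comparison of polyhedral cones with Siegel sets in [2, Chapter II].

For scaled positive definite matrices, Barlow and Demmel [3] and Demmel and Veselić [7] bound eigenvector components by square roots of eigenvalue ratios. In a finitely generated cone, the ratios themselves can be used.

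**Lemma 3.2.** *For every finitely generated cone $\mathcal K$ there are a finite set $\mathcal V$ of orthogonal matrices and a constant $\gamma$ with the following property. If $M\in\mathcal K_+$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $q_1,\dots,q_n$, then for some $V\in\mathcal V$ the numbers $Q_{ij}=v_i^Tq_j$ satisfy*

$$|Q_{ij}|\le\gamma\min\{\lambda_i/\lambda_j,\ \lambda_j/\lambda_i\},\qquad i,j=1,\dots,n. \tag{3.1}$$

*Proof.* Write $M$ as in (2.1). For $i=1,\dots,n$, choose $k_i$ to maximize $d_k$ among the indices with $u_k\notin\operatorname{span}\{u_{k_1},\dots,u_{k_{i-1}}\}$. The numbers $\beta_i=d_{k_i}$ are positive and nonincreasing. Obtain $V$ by applying the Gram–Schmidt process to $u_{k_1},\dots,u_{k_n}$. Only finitely many $V$ can arise.

If $u_k^Tv_i\ne0$, then $u_k$ was a candidate at step $i$, so $d_k\le\beta_i$. Hence $\|Mv_i\|\le\beta_i\sum_k\|u_k\|^2$. On the other hand, $M\succeq\beta_i\sum_{j\le i}u_{k_j}u_{k_j}^T$. The last sum is one of finitely many matrices of rank $i$, so $\beta_i\le C\lambda_i$. It follows that $\|Mv_i\|\le C\lambda_i$.

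Let $\Lambda=\operatorname{diag}(\lambda)$. Row $i$ of $X=\Lambda^{-1}Q\Lambda$ has norm $\|Mv_i\|/\lambda_i\le C$. Since $Q$ is orthogonal, $|\det X|=1$, and Cramer's rule shows that $X^{-T}=\Lambda Q\Lambda^{-1}$ is bounded as well. These two bounds give (3.1). ∎

Since $\|f(M)v_i\|^2=\sum_jf(\lambda_j)^2Q_{ij}^2$ and $\det f(M)=\prod_if(\lambda_i)$, we have the implication

$$f(\lambda_j)|Q_{ij}|\le\Gamma f(\lambda_i)\ \text{ for all } i,j\quad\Longrightarrow\quad\delta_V(f(M))\le(\sqrt n\,\Gamma)^n. \tag{3.2}$$

This proves the sufficiency of (1.4).

**Corollary 3.3.** *If $f$ satisfies (1.4), then $f(\mathcal K_+)$ is admissible for every finitely generated cone $\mathcal K$. The bound on $\|P(A,f(M))\|$ depends only on $A$, $\mathcal K$, and $c$.*

*Proof.* By (3.1), the implication (3.2) applies with $\Gamma=c\gamma$. Use Proposition 3.1 for each of the finitely many $V\in\mathcal V$. ∎

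## 4. Necessary conditions

If $\mathcal W$ is admissible, the choice $A=a^T$ gives, for each unit vector $a$, a finite number $\chi(a)$ such that

$$\|Wa\|\le\chi(a)\,a^TWa,\qquad W\in\mathcal W. \tag{4.1}$$

We apply this to vectors that nearly lie in an invariant subspace of $W$.

**Lemma 4.1.** *Let $W$ and $a$ satisfy (4.1). Let $\mathcal E$ be an invariant subspace of $W$ on which all eigenvalues are at most $w$, and let $a^\perp$ be the component of $a$ orthogonal to $\mathcal E$. If $\|a^\perp\|\le1/(2\chi(a))$, then*

$$\|Wa^\perp\|\le\|Wa\|\le2\chi(a)\,w .$$

*Proof.* By invariance, $\|Wa^\perp\|\le\|Wa\|$ and $a^TWa\le w+\|a^\perp\|\,\|Wa\|$. Substitute the second inequality in (4.1). ∎

Such vectors exist whenever a null space fails to be invariant.

**Lemma 4.2.** *Let $F\succeq0$ and $B\succ0$, and let $a$ be a unit vector with $Fa=0$ and $FBa\ne0$. Put $F_\epsilon=F+\epsilon B$. For all sufficiently small $\epsilon>0$, the matrix $F_\epsilon$ has an invariant subspace $\mathcal E_\epsilon$ such that its eigenvalues on $\mathcal E_\epsilon$ lie in $[\epsilon/C,C\epsilon]$, its eigenvalues on $\mathcal E_\epsilon^\perp$ lie in $[1/C,C]$, and the component of $a$ orthogonal to $\mathcal E_\epsilon$ satisfies*

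$$\epsilon/C\le\|a^\perp\|\le C\epsilon .$$

*Proof.* Let $\mathcal E_\epsilon$ belong to the $\dim\ker F$ smallest eigenvalues. Weyl's inequalities give the eigenvalue bounds. The orthogonal projector $\Pi_\epsilon$ onto $\mathcal E_\epsilon^\perp$ converges to the orthogonal projector $\Pi$ onto the range of $F$. From $F_\epsilon a=\epsilon Ba$ we get $F_\epsilon a^\perp=\epsilon\Pi_\epsilon Ba$. Since $\Pi Ba\ne0$, the last assertion follows. ∎

To use Lemma 4.2, we need to compare the values of $f$ at comparable arguments. Any failure of commutativity makes this possible.

**Proposition 4.3.** *If the $M_i$ do not all commute and $f(\mathcal K_+)$ is admissible, then $f$ satisfies (1.3).*

*Proof.* Decompose $\mathbb R^n$ orthogonally into minimal nonzero subspaces invariant under all $M_i$. One of them has dimension at least two. Restrict all matrices to this subspace. Inequality (4.1) remains valid there.

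We first show that there is a nonempty open convex set $\mathcal O$ of positive vectors with

$$\kappa\big(f(sM(\beta))\big)\le C\qquad\text{for all }\beta\in\mathcal O,\ s>0. \tag{4.2}$$

Suppose not. For each $\alpha>0$ there are then $\beta_k\to\alpha$ and $s_k>0$ such that $W_k=f(s_kM(\beta_k))$ satisfies $\kappa(W_k)\to\infty$. A subsequence of $W_k/\|W_k\|$ converges to a nonzero singular matrix $W_\alpha\succeq0$. This limit commutes with $M(\alpha)$ and satisfies (4.1). Its null space $\mathcal N_\alpha$ is thus a nonzero proper subspace invariant under $M(\alpha)$.

For a unit vector $a\notin\mathcal N_\alpha$,

$$0<\|W_\alpha a\|\le\chi(a)\,a^TW_\alpha a\le\chi(a)\operatorname{dist}(a,\mathcal N_\alpha)\,\|W_\alpha a\|,$$

so $\operatorname{dist}(a,\mathcal N_\alpha)\ge1/\chi(a)$. This leaves room for only finitely many distinct $\mathcal N_\alpha$. Otherwise, a sequence of distinct ones of equal dimension would converge to a subspace $\mathcal N$. Each vector in an orthonormal basis of $\mathcal N$ would belong to all late terms of the sequence, so these terms would equal $\mathcal N$.

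The positive orthant is consequently covered by finitely many linear subspaces $\{\alpha:M(\alpha)\mathcal N\subseteq\mathcal N\}$, with $\mathcal N$ nonzero and proper. One of them must be $\mathbb R^\ell$, which contradicts minimality. This proves (4.2).

Next, $\kappa(M(\beta))$ is not constant on $\mathcal O$. If it were, the convex function $\lambda_{\max}(M(\beta))$ would be a positive multiple of the concave function $\lambda_{\min}(M(\beta))$, and hence affine. Let $q$ be a unit eigenvector for $\lambda_{\max}$ at some point of $\mathcal O$. The function $\lambda_{\max}(M(\beta))-q^TM(\beta)q$ would be affine, nonnegative, and zero at an interior point, hence zero throughout $\mathcal O$. Then $q$ would be an eigenvector of every $M_i$, again contradicting minimality.

By continuity, $\kappa(M(\beta))$ takes every value in some interval $[r_1,r_2]$ with $r_1<r_2$. Since $s$ is arbitrary in (4.2),

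$$1/C\le f(rt)/f(t)\le C\qquad\text{for all } t>0,\ r\in[r_1,r_2].$$

If $1\le s/t\le r_2/r_1$, both $f(s)$ and $f(t)$ are therefore within a factor $C$ of $f(r_1s)$. A fixed number of such comparisons gives (1.3). ∎

## 5. Functions of nonnegative combinations

We can now prove the main result. Commuting matrices leave each other's null spaces invariant, so exactly one of the following three cases applies to any given cone.

**Theorem 5.1.** *Let $M_1,\dots,M_\ell$ be positive semidefinite with a positive definite sum, let $\mathcal K_+$ be given by (1.2), and let $f:(0,\infty)\to(0,\infty)$.*

(i) *If the $M_i$ commute, then $f(\mathcal K_+)$ is admissible.*

(ii) *If the $M_i$ do not all commute, but $M_j\ker M_i\subseteq\ker M_i$ for all $i,j$, then $f(\mathcal K_+)$ is admissible if and only if (1.3) holds for some $c$.*

(iii) *If $M_j\ker M_i\not\subseteq\ker M_i$ for some $i,j$, then $f(\mathcal K_+)$ is admissible if and only if (1.4) holds for some $c$.*

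*Proof.* In case (i), a common orthonormal eigenvector basis $V$ gives $\delta_V(f(M))=1$, and Proposition 3.1 applies.

In case (ii), necessity is Proposition 4.3. For sufficiency, observe that the orthogonal projectors onto the spaces $\ker M_i$ commute with every $M_j$, and hence with one another. Their joint eigenspaces split $\mathbb R^n$ orthogonally into invariant subspaces, on each of which every $M_j$ is zero or positive definite.

The restriction of $M\in\mathcal K_+$ to such a subspace has condition number at most the largest condition number of a nonzero restriction of an $M_j$. By (1.3), the restrictions of $f(M)$ have bounded condition numbers too. If $V$ is made up of orthonormal bases of these subspaces, then $\delta_V(f(M))\le C$, and Proposition 3.1 applies.

In case (iii), sufficiency is Corollary 3.3. For necessity, Proposition 4.3 first gives (1.3). Put $F=M_i$ and choose a unit vector $a$ with $Fa=0$ and $FM_ja\ne0$. At least one of $\sum_kM_k$ and $M_j+\sum_kM_k$ is a matrix $B\in\mathcal K_+$ with $FBa\ne0$.

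Consider $W=f(sF_\epsilon)$, with $F_\epsilon$ as in Lemma 4.2 and $s>0$. By (1.3), its eigenvalues are at most $Cf(s\epsilon)$ on $\mathcal E_\epsilon$ and at least $f(s)/C$ on $\mathcal E_\epsilon^\perp$. Lemmas 4.1 and 4.2 give an $\epsilon_0>0$, independent of $s$, such that

$$\epsilon f(s)\le Cf(s\epsilon),\qquad 0<\epsilon\le\epsilon_0 .$$

By (1.3), this extends to $0<\epsilon\le1$. By Theorem 2.1(b), the same argument applies to $1/f$. The two inequalities together are (1.4). ∎

Every real power of $M$ is thus admissible in cases (i) and (ii), whereas the range in case (iii) is $|p|\le1$. For arbitrary positive definite weights one has $\|P(A,M^p)\|\le\kappa(M)^{|p|/2}$, since $W^{1/2}P(A,W)W^{-1/2}$ is an orthogonal projector. Just outside the admissible range, the true exponent is smaller.

**Proposition 5.2.** *Let $1<|p|\le2$. For every finitely generated cone and every $A$ of full row rank,*

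$$\|P(A,M^p)\|\le C\,\kappa(M)^{|p|-1},\qquad M\in\mathcal K_+ .$$

*In case (iii) of Theorem 5.1, there are a fixed $A$ and matrices $M\in\mathcal K_+$ with $\kappa(M)\to\infty$ for which the reverse inequality holds with another positive constant.*

*Proof.* By Theorem 2.1(b), it suffices to take $p>0$. Use the basis $V$ of Lemma 3.2 as coordinates, so that $W=M^p=Q\Lambda^pQ^T$. By (3.1), the matrices $X_\theta=\Lambda^\theta Q\Lambda^{-\theta}$ are uniformly bounded for $|\theta|\le1$. Hence so are

$$\Lambda^{1-p}W\Lambda^{-1}=X_{1-p}X_{-1}^T\quad\text{and}\quad\Lambda^{p/2}W^{-1}\Lambda^{p/2}=X_{p/2}X_{p/2}^T .$$

The second bound gives $W\succeq\Lambda^p/C$. The matrix $\Lambda^{p-1}P\Lambda^{1-p}$ is idempotent of rank $m$, so its norm is at most that of its compound. By (2.2),

$$\|\Lambda^{p-1}P\Lambda^{1-p}\|\le\frac{\|\widehat\Lambda^{p-1}y\|\,\|\widehat\Lambda^{1-p}\widehat Wy\|}{y^T\widehat Wy}\le C\,\frac{\|\widehat\Lambda^{p-1}y\|\,\|\widehat\Lambda y\|}{y^T\widehat\Lambda^py}\le\frac{C}{y_J^2},$$

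where $J$ maximizes $\prod_{i\in J}\lambda_i$ subject to $y_J\ne0$. Only finitely many vectors $y$ occur, and the upper bound follows.

For the lower bound, take $F_\epsilon$ and $a$ from the proof of Theorem 5.1. For every $p>1$, Lemma 4.2 gives

$$\|P(a^T,F_\epsilon^p)\|=\frac{\|F_\epsilon^pa\|}{a^TF_\epsilon^pa}\ge\frac{\epsilon}{C(\epsilon^p+\epsilon^2)}, \tag{5.1}$$

and $\kappa(F_\epsilon)$ is of exact order $1/\epsilon$. ∎

## 6. The matrices of quadratic programming

In $H+D$, the coefficient of $H$ is fixed. Large eigenvalues then interact according to their difference rather than their ratio. This is measured by

$$\omega(s,t)=1+\frac{|s-t|}{\min\{1,s,t\}} .$$

For $t\le s$, this equals $s/t$ if $t\le1$, and $1+s-t$ if $t\ge1$.

**Theorem 6.1.** *For $f:(0,\infty)\to(0,\infty)$, the following are equivalent.*

(a) *The set $\{f(H+D):D\in\mathcal D_+\}$ is admissible for every $H\succeq0$ of every order.*

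(b) *This set is admissible for the $3\times3$ matrix $H=ee^T$.*

(c) *There is a constant $c$ such that $f(s)\le c\,f(t)\,\omega(s,t)$ for all $s,t>0$.*

*Proof.* Assume (c). Apply the construction in Lemma 3.2 to $M=H+D$, giving coefficient one to the rank-one terms of $H$ and coefficient $D_{kk}$ to $e_ke_k^T$. By (3.2) and Proposition 3.1, it suffices to bound $\omega(\lambda_i,\lambda_j)|Q_{ij}|$.

Let $h=1+\|H\|$. If $\min\{\lambda_i,\lambda_j\}\le h$, then $\omega(\lambda_i,\lambda_j)\le h\max\{\lambda_i/\lambda_j,\lambda_j/\lambda_i\}$, and (3.1) gives the bound $h\gamma$.

Otherwise, let $d$ be the $i$th largest diagonal element of $D$. Weyl's inequalities give $|\lambda_i-d|\le\|H\|$, so $d>1$. The first $i$ vectors selected are therefore coordinate vectors, and $Dv_i=dv_i$. Hence

$$|\lambda_j-\lambda_i|\,|Q_{ij}|=|q_j^T(M-\lambda_iI)v_i|\le2\|H\|,$$

which gives the bound $1+2\|H\|$. This proves (a), and (a) implies (b).

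Now assume (b). We bound $f(s)/f(t)$ and its reciprocal by $C\omega(s,t)$ in the two ranges $1\le t\le s$ and $t\le s\le1$. This suffices, since $\omega(s,t)=\omega(s,1)\omega(1,t)$ when $t\le1\le s$.

*The range $1\le t\le s$.* Suppose first that $s-t\ge4$, and define $\phi\in(0,\pi/4)$ by $(s-t)\sin\phi\cos\phi=\sqrt2$. The matrix

$$\begin{pmatrix}t+(s-t)\cos^2\phi&\sqrt2\\ \sqrt2&t+(s-t)\sin^2\phi\end{pmatrix}$$

has eigenvalues $s$ and $t$, and its diagonal elements exceed $2$ and $1$, respectively. For suitable $d,d'>0$, it is therefore the restriction of $ee^T+\operatorname{diag}(d,d,d')$ to the invariant subspace with basis $(e_1+e_2)/\sqrt2,\ e_3$.

Apply Lemma 4.1 with $a=e_3$ and with $\mathcal E$ spanned by the eigenvector for $t$. Here $a^\perp$ is an eigenvector for $s$, of length $\sin\phi\in[\sqrt2/(s-t),\,2/(s-t)]$. For some fixed $\rho\ge4$, we obtain

$$f(s)\le C(s-t)f(t)\quad\text{whenever } s-t\ge\rho .$$

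The same holds for $1/f$, after increasing $\rho$ if necessary. If $s-t<\rho$, compare both $f(s)$ and $f(t)$ with $f(s+\rho)$.

*The range $t\le s\le1$.* Suppose first that $t\le s/4$. For $D=\operatorname{diag}(d_1,d_2,d_3)$, each zero $\lambda$ of

$$\psi(\lambda)=1+\sum_{i=1}^3\frac1{d_i-\lambda}$$

is an eigenvalue of $ee^T+D$, with eigenvector $(D-\lambda I)^{-1}e$. Put $d_3=t/2$. For $d_2\in[3t/2,2t]$, define $d_1>s$ by

$$\frac1{d_1-s}=\frac1{s-d_2}+\frac1{s-d_3}-1,$$

so that $\psi(s)=0$. The value $\psi(t)$ depends continuously on $d_2$. It is positive at $d_2=3t/2$, and it is less than $1+1/(3t)-1/t<0$ at $d_2=2t$. Choose $d_2$ so that $\psi(t)=0$. Then $ee^T+D$ has eigenvalues $t$, $s$, and a third that is at least $3$.

Let $a=(e_2-e_3)/\sqrt2$. Since $\|(ee^T+D)a\|\le2t$, the component of $a$ orthogonal to the eigenvector for $t$ has length at most $2t/s$. The eigenvector $x=(D-sI)^{-1}e$ satisfies

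$$|x_1|\le4/s,\qquad|x_2|,|x_3|\le2/s,\qquad|x_2-x_3|\ge t/s^2,$$

so $|a^Tx|/\|x\|\ge t/(8s)$. For $t/s$ at most some fixed $\epsilon_0$, Lemma 4.1 now gives

$$\frac{t}{8s}f(s)\le\|f(ee^T+D)a\|\le2\chi(a)f(t).$$

The corresponding bound holds for $1/f$, after decreasing $\epsilon_0$ if necessary. If $t/s>\epsilon_0$, compare both $f(s)$ and $f(t)$ with $f(\epsilon_0t)$. ∎

Condition (c) is strictly weaker than (1.4). For example, $f(t)=1+\operatorname{dist}(t,\{1,4,9,\dots\})$ satisfies (c) with $c=1$, but violates even (1.3). For powers, however, nothing is gained.

**Corollary 6.2.** *If $H\succeq0$ is not diagonal, then $\{(H+D)^p:D\in\mathcal D_+\}$ is admissible if and only if $|p|\le1$.*

*Proof.* Sufficiency is Corollary 3.3. If $H_{ij}\ne0$ with $i\ne j$, Lemma 4.2 applies to $F=e_ie_i^T$, $B=H+I$, and $a=e_j$, and $F_\epsilon/\epsilon$ has the form $H+D$. Thus (5.1) excludes $p>1$, and Theorem 2.1(b) excludes $p<-1$. ∎

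The same threshold appears for a given matrix $A$, for almost every $H$, as soon as one maximal minor of $A$ vanishes.

**Proposition 6.3.** *Let $A$ be $m\times n$ of full row rank, with $0<m<n$. For $H\succeq0$, let $\mathcal P(H)$ be the set of real $p$ for which $\sup_{D\in\mathcal D_+}\|P(A,(H+D)^p)\|$ is finite.*

(a) *If every $A_J$ is nonsingular, then $\mathcal P(H)=\mathbb R$ for every $H\succ0$.*

(b) *Otherwise, $\mathcal P(H)=[-1,1]$ for every $H\succeq0$ outside a hyperplane in the space of symmetric matrices.*

*Proof.* Corollary 3.3 gives $[-1,1]\subseteq\mathcal P(H)$. Take $AA^T=I$.

For (a), let $M=H+D$, so that $(I+D)/C\preceq M\preceq C(I+D)$. Since every $y_J$ is nonzero, the Cauchy–Binet formula gives $y^T\widehat My=\det(AMA^T)\ge\|\widehat M\|/C$. For $p\ge1$, Jensen's inequality gives $y^T\widehat M^py\ge\|\widehat M\|^p/C^p$, and (2.2) applies. The same argument applies to $M^{-1}$ and $(I+D)^{-1}$.

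For (b), let $A_J$ be singular. There is a nonzero $a$ in the range of $A^T$ that vanishes on $J$, and a nonzero $z$ supported on $J$ with $Az=0$. The equation $a^THz=0$ defines a hyperplane. Suppose that $a^THz\ne0$ and $p>1$.

Let $F$ be the coordinate projector onto $J$, let $B=H+I$, and let $F_\epsilon=F+\epsilon B$. If $p\in\mathcal P(H)$, then $x_\epsilon=P(A,F_\epsilon^p)z$ converges, along a sequence $\epsilon\to0$, to some $x$ in the range of $A^T$. The normal equations $AF_\epsilon^p(z-x_\epsilon)=0$ give $AFx=AFz=0$. Thus $x^TFx=0$, so $Fx=0$. Since $F_\epsilon a=\epsilon Ba$, they also give

$$0=\epsilon^{-1}a^TF_\epsilon^p(z-x_\epsilon)=a^TBF_\epsilon^{p-1}(z-x_\epsilon)\longrightarrow a^TBz=a^THz,$$

a contradiction. For $p<-1$, use Theorem 2.1(b), exchange $a$ and $z$, and replace $J$ by its complement. ∎

## 7. Means of two nonnegative combinations

For $M,N\succ0$, consider the positive definite matrix

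$$W_f(N,M)=N^{1/2}f(N^{-1/2}MN^{-1/2})N^{1/2}=Nf(N^{-1}M).$$

For operator monotone $f$ with $f(1)=1$, these are the means of Kubo and Ando [13]. We use the word mean for any positive $f$. The choice $N=I$ gives $f(M)$.

When $N$ also varies, $N^{-1}M$ can approach a Jordan block of order $n$, and the regularity of $f$ starts to matter. The next lemma is a finite-dimensional functional calculus estimate of Mikhlin type. The facts on divided differences used in this section can be found in de Boor [6].

**Lemma 7.1.** *Let $T$ be a diagonalizable $n\times n$ matrix with positive eigenvalues, and let $\|s(sI+T)^{-1}\|\le\Gamma$ for all $s>0$. Suppose that $\tau_1^{k-1}|h[\tau_1,\dots,\tau_k]|\le\Gamma$ for all $k\ge1$ and all eigenvalues $\tau_1<\dots<\tau_k$ of $T$. Then $\|h(T)\|$ is bounded in terms of $n$ and $\Gamma$.*

*Proof.* Split the ordered distinct eigenvalues into groups wherever a ratio of consecutive ones exceeds two. Consider a group $s=\tau_1<\dots<\tau_l=s'$, so that $s'\le2^{n-1}s$, and let $E$ be its spectral projector.

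The corresponding eigenvalues of $R=s(sI+T)^{-1}$ lie in $[s/(s+s'),1/2]$. The others lie below $s/(s+2s')$ or above $2/3$. Hence there is a circle in the unit disk that encloses precisely the eigenvalues from the group, excludes zero, and stays at distance at least $2^{-n}/6$ from zero and from the spectrum of $R$.

On this circle, Cramer's rule bounds $(\zeta I-R)^{-1}$ in terms of $n$ and $\Gamma$. Integration against $1$ and $\zeta^{-1}-1$ gives $\|E\|\le C$ and $\|TE\|\le Cs$. Newton's interpolation formula

$$h(T)E=\sum_{k=1}^l h[\tau_1,\dots,\tau_k]\prod_{j<k}(T-\tau_jI)\,E$$

now gives $\|h(T)E\|\le C$. Sum over the groups. ∎

The regularity used in Lemma 7.1 is also necessary. In the proof of sufficiency, we compare $f$ with an operator monotone function of the same size. Comparisons of this kind are familiar from the theory of interpolation functions; see Peetre [16].

**Theorem 7.2.** *Let $n\ge2$ and $f:(0,\infty)\to(0,\infty)$. The following are equivalent.*

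(a) *The set $\{W_f(N,M):M,N\in\mathcal K_+\}$ is admissible for every finitely generated cone $\mathcal K$ of $n\times n$ matrices.*

(b) *This set is admissible for the cone of symmetric diagonally dominant $n\times n$ matrices with nonnegative diagonal.*

(c) *There is a constant $c\ge1$ such that*

$$f(t)\le c\,f(s),\qquad 0<t\le s, \tag{7.1}$$

$$t_1^{k-1}\,|f[t_1,\dots,t_k]|\le c\,f(t_1),\qquad 0<t_1<\dots<t_k,\quad 2\le k\le n. \tag{7.2}$$

*Proof.* We note first that (7.2) with $k=2$ implies

$$f(s)/s\le c\,f(t)/t,\qquad 0<t\le s. \tag{7.3}$$

The cone in (b) is generated by the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$, so (a) implies (b).

Assume (b). Given $k$ distinct positive numbers, label them $\tau_1>\dots>\tau_k$, and choose distinct $\tau_{k+1},\dots,\tau_n$ larger than $\tau_1$. Put $b=\tau_k/3$. Let $T_\epsilon$ be tridiagonal, with subdiagonal elements $b$, superdiagonal elements $\epsilon b$, and diagonal $x$.

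For $\epsilon=0$, the eigenvalues are the components of $x$. Simple eigenvalues depend smoothly on the matrix. By the implicit function theorem, we can therefore choose $x=x(\epsilon)\to\tau$ so that $T_\epsilon$ has exactly the eigenvalues $\tau_1,\dots,\tau_n$.

Let $N=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$ and $M=NT_\epsilon$. For small $\epsilon>0$, both are symmetric and strictly diagonally dominant with positive diagonal. If the polynomial $q$ interpolates $f$ at the $\tau_i$, then $W=W_f(N,M)=Nq(T_\epsilon)$. Opitz's formula [15] for a function of a bidiagonal matrix states that $q(T_0)_{ij}=b^{i-j}q[\tau_j,\dots,\tau_i]$ for $i\ge j$. Thus (4.1) gives

$$\chi(e_k)\ge\frac{|W_{k1}|}{W_{kk}}\longrightarrow\frac{b^{k-1}|f[\tau_1,\dots,\tau_k]|}{f(\tau_k)},$$

which proves (7.2).

Further, $W_f(N,M)=W_{\tilde f}(M,N)$ for $\tilde f(t)=tf(1/t)$. Hence $\tilde f$ satisfies (b), and therefore (7.3). This is (7.1) for $f$.

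Finally, assume (c). Let $M,N\in\mathcal K_+$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $T=N^{-1}M$, and define

$$g(t)=\sum_{j=1}^nf(\lambda_j)\frac{t}{t+\lambda_j},\qquad h=f/g .$$

By (7.1) and (7.3),

$$f(\lambda_i)/2\le g(\lambda_i)\le nc\,f(\lambda_i),\qquad i=1,\dots,n. \tag{7.4}$$

Two applications of Lemma 2.2 show that

$$G=Ng(T)=\sum_{j=1}^nf(\lambda_j)\,(N^{-1}+\lambda_jM^{-1})^{-1}$$

lies in a finitely generated cone that depends only on $\mathcal K$. By Lemma 3.2 and (3.2), applied to the identity function, $\delta_V(G)\le C$ for some $V$ in a fixed finite set.

The matrix $W=W_f(N,M)$ is symmetric, so $W=Gh(T)=h(T)^TG$. By (7.4), $\det h(T)\ge(nc)^{-n}$. Therefore

$$\delta_V(W)\le\big(nc\,\|h(T)\|\big)^n\,\delta_V(G).$$

In view of Proposition 3.1, it remains to verify the two hypotheses of Lemma 7.1.

For the first, apply Theorem 2.1(a) to the coefficient matrix $(I\ \ I)$ and the weights $\operatorname{diag}(sN,M)$. This bounds $(sN+M)^{-1}sN=s(sI+T)^{-1}$ uniformly.

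For the second, termwise differentiation gives $t^r|g^{(r)}(t)|\le r!\,g(t)$. Consequently $t^r|(1/g)^{(r)}(t)|\le C/g(t)$ for $r<n$. Let $\tau_1<\dots<\tau_k$ be eigenvalues of $T$. Since $g$ is increasing, the mean value theorem for divided differences gives

$$|(1/g)[\tau_j,\dots,\tau_k]|\le C\tau_1^{j-k}/g(\tau_1).$$

Leibniz's rule, (7.2), and (7.4) then yield

$$|h[\tau_1,\dots,\tau_k]|\le\sum_{j=1}^k|f[\tau_1,\dots,\tau_j]|\;|(1/g)[\tau_j,\dots,\tau_k]|\le C\tau_1^{1-k}.$$

This proves (a). ∎

For smooth $f$, condition (c) amounts to (7.1), (7.3), and $t^k|f^{(k)}(t)|\le Cf(t)$ for $k\le n-1$. The function $t^p$ qualifies exactly when $0\le p\le1$. The functions $(1+t^p)^{1/p}$, $p\ne0$, qualify in every dimension. Their limits $\max\{1,t\}$ and $\min\{1,t\}$ qualify for $n=2$ and fail for $n\ge3$, although both satisfy (1.4).

Each dimension imposes a new restriction. Adding one to a B-spline of degree $n-1$ with simple positive knots gives a function that qualifies in dimension $n$ but not in dimension $n+1$.

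## 8. Summary

For each finitely generated cone of positive semidefinite matrices with a positive definite member, we have determined the functions of the weight matrix that keep all weighted least-squares projections bounded. The answer depends only on whether the generators commute and whether they preserve each other's null spaces. When they do not preserve them, the exponents $\pm1$ of Forsgren and Sporre are extreme. We have also characterized the functions that work for $H+D$ for every $H\succeq0$, and the means that work for every such cone of a given order.

The sufficient conditions rest on a bound for the projection in terms of Hadamard's ratio, together with an estimate of eigenvector components by eigenvalue ratios. The necessary conditions use only projections onto lines and hyperplanes.

We have not tried to optimize the constants. The exact growth for a given cone when $|p|>2$ remains open, as does the classification of admissible means for an individual cone.

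## References

[1] J. Antezana, G. Corach, M. Ruiz, and D. Stojanoff, *Weighted projections and Riesz frames*, arXiv:math/0411326, 2004.

[2] A. Ash, D. Mumford, M. Rapoport, and Y.-S. Tai, *Smooth Compactifications of Locally Symmetric Varieties*, 2nd ed., Cambridge University Press, 2010.

[3] J. Barlow and J. Demmel, *Computing accurate eigensystems of scaled diagonally dominant matrices*, SIAM J. Numer. Anal., 27 (1990), pp. 762–791.

[4] A. Ben-Israel, *A volume associated with $m\times n$ matrices*, Linear Algebra Appl., 167 (1992), pp. 87–111.

[5] E. Y. Bobrovnikova and S. A. Vavasis, *A norm bound for projections with complex weights*, Linear Algebra Appl., 307 (2000), pp. 69–75.

[6] C. de Boor, *Divided differences*, Surv. Approx. Theory, 1 (2005), pp. 46–69.

[7] J. Demmel and K. Veselić, *Jacobi's method is more accurate than QR*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1204–1245.

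[8] I. I. Dikin, *On the speed of an iterative process*, Upravlyaemye Sistemi, 12 (1974), pp. 54–60.

[9] J. Duchi, E. Hazan, and Y. Singer, *Adaptive subgradient methods for online learning and stochastic optimization*, J. Mach. Learn. Res., 12 (2011), pp. 2121–2159.

[10] A. Forsgren, *On linear least-squares problems with diagonally dominant weight matrices*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 763–788.

[11] A. Forsgren and G. Sporre, *On weighted linear least-squares problems related to interior methods for convex quadratic programming*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 42–56.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[13] F. Kubo and T. Ando, *Means of positive linear operators*, Math. Ann., 246 (1980), pp. 205–224.

[14] D. P. O'Leary, *On bounds for scaled projections and pseudoinverses*, Linear Algebra Appl., 132 (1990), pp. 115–117.

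[15] G. Opitz, *Steigungsmatrizen*, Z. Angew. Math. Mech., 44 (1964), pp. T52–T54.

[16] J. Peetre, *On interpolation functions II*, Acta Sci. Math. (Szeged), 29 (1968), pp. 91–92.

[17] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[18] M. J. Todd, *A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res., 38 (1990), pp. 1006–1018.

[19] S. A. Vavasis, *Stable numerical algorithms for equilibrium systems*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 1108–1131.

[20] M. Wei, *Equivalent formulae for the supremum and stability of weighted pseudoinverses*, Math. Comp., 66 (1997), pp. 1487–1508.
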